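# The Least Dimension of a Parametrization of Low-Rank Correlation Matrices without False Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric algorithms for rank reduction replace the set of $n\times n$ correlation matrices of rank at most $d$ by a compact manifold that maps onto it. We ask how small this manifold can be if it is to create no local minima of its own. The Cholesky manifold of Grubišić and Pietersz has the same dimension $D$ as the constraint set, but we show that it creates local minima whenever $d\ge3$. We then determine the least possible dimension. It is $D$ if $d=2$ or $d\ge n-1$, and $D+1$ in all other cases. The best bound available before was $D+(d-1)(d-2)/2$.

## 1. Introduction

Low-rank correlation matrices are fitted to data when, for instance, an interest rate model with few factors is calibrated. Write $\mathbb S_n$ for the real symmetric $n\times n$ matrices, fix $2\le d\le n$, and put
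$$
P_{n,d}=\{X\in\mathbb S_n: X\succeq0,\ \operatorname{rank}X\le d\},\qquad C_{n,d}=\{X\in P_{n,d}: X_{ii}=1\text{ for all }i\}.
$$
The matrices of rank exactly $d$ form dense manifolds in these two sets, of respective dimensions
$$
m=nd-\tfrac12d(d-1),\qquad D=m-n.
$$
A *lift* of $C_{n,d}$ is a compact manifold $M$ without boundary, together with a smooth ($C^\infty$) map $\varphi:M\to\mathbb S_n$ whose image is $C_{n,d}$. To minimize an objective $\tilde F$ over $C_{n,d}$, one minimizes $\tilde F\circ\varphi$ over $M$. A local minimum $y$ of $\tilde F\circ\varphi$ is *false* if $\varphi(y)$ is not a local minimum of $\tilde F$ on $C_{n,d}$. Our problem is

$$
\begin{array}{rl}
\textbf{Find}&\text{a lift }\varphi:M\to C_{n,d}\\
\textbf{to minimize}&\dim M\\
\textbf{subject to}&\text{no smooth objective has a false local minimum on }M.
\end{array}\tag{1.1}
$$

Grubišić and Pietersz (2005) use the *Cholesky manifold* $\mathrm{Chol}_{n,d}$. It consists of the lower-triangular $n\times d$ matrices $Y$ with rows of unit length and $Y_{11}=1$, and it is mapped to $C_{n,d}$ by $Y\mapsto YY^T$. Its dimension is $D$, and the last theorem of their Section 3.4 asserts that it has no false local minima. That would solve (1.1).

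A small example shows otherwise. Let $n=d=3$ and
$$
C=\begin{pmatrix}1&\frac34&0\\ \frac34&1&0\\0&0&1\end{pmatrix},\qquad
Y^*=\begin{pmatrix}1&0&0\\1&0&0\\0&1&0\end{pmatrix}.
$$
Finding the correlation matrix nearest to $C$ is a convex problem, solved by $C$ itself. Yet $Y^*$ is a local minimum on the Cholesky manifold. The triangular form lets the second row leave the first only by turning towards or away from the third row, and that costs more than it gains.

It is natural to look for a better manifold of the same dimension. Usually there is none, but one further dimension is always enough.

**Theorem 1.1.** *The least dimension in Problem (1.1) is*
$$
\begin{cases}D&\text{if }d=2\text{ or }d\ge n-1,\\ D+1&\text{if }3\le d\le n-2.\end{cases}
$$

The lower bound covers all lifts, whether or not they come from matrix factorizations, and needs only two derivatives. The upper bound comes from an explicit formula.

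Section 2 reviews related work. Section 3 restates the problem in terms of open maps and treats the Cholesky manifold. Section 4 decides when dimension $D$ is attainable, Section 5 constructs the lift of dimension $D+1$, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Literature review

We discuss four lines of work, beginning with the most recent.

First, Bisson, Loiseaux and Pennec (2026) study $C_{n,d}$ as a stratified quotient of a product of spheres. Their results concern its distances, curvature, holonomy and volume.

Second, Levin, Kileel and Boumal (2024) develop a general theory of lifts. Call $\varphi$ *open at* $y$ if it maps neighbourhoods of $y$ to neighbourhoods of $\varphi(y)$ in its image. Their Theorem 2.3 states that $y$ is never a false local minimum if $\varphi$ is open at $y$, and that otherwise $y$ is a false local minimum for some smooth objective. Of $\varphi$, this requires only continuity. Extending a result of Burer and Monteiro (2005), they also show that $Y\mapsto YY^T$ is open when $Y$ is unrestricted in shape. For correlation matrices this gives an open lift of dimension $n(d-1)$. Fixing one row lowers the dimension to $(n-1)(d-1)$. We know of no smaller open lift in the literature, and of no lower bound above $D$.

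Third, Khrulkov and Oseledets (2018) desingularize the matrices of bounded rank by recording a subspace along with the matrix. This adds no dimensions, but the map is not open at rank-deficient points (Levin et al. 2024, Proposition 2.9). Our construction starts from a positive semidefinite version of their idea.

Fourth, open maps have a classical topological theory. Merely continuous open maps from manifolds onto polyhedra exist in great abundance (Walsh 1975). Church (1962) showed that differentiable open maps between compact manifolds of equal dimension are much more rigid, and Step 1 of Appendix B is a variant of his result. We also use the following theorem of Chernavskii (1964) and Väisälä (1966): if a continuous open map between $m$-manifolds has discrete fibres, then the set where it is not a local homeomorphism has dimension at most $m-2$.

## 3. Solution methodology with open maps

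### 3.1. Basic idea

By the theorem of Levin, Kileel and Boumal, Problem (1.1) asks for an open lift of least dimension. No lift has dimension below $D$, by Sard's theorem.

We use two elementary facts. A map $f$ between metric spaces is open at $y$ if and only if every sequence converging to $f(y)$ has a subsequence of the form $f(y_i)$ with $y_i\to y$. Also, the restriction of an open map to the full preimage of a set is an open map onto that set.

### 3.2. The Cholesky manifold

Let $e_1,e_2,\dots$ denote the coordinate row vectors.

**Proposition 3.1.** *Let $3\le d\le n$. Define $C\in C_{n,3}$ by $C_{12}=\frac34$, $C_{1j}=C_{2j}=0$ for $j\ge3$, and $C_{ij}=1$ for $i,j\ge3$. The matrix $Y^*$ with rows $e_1,e_1,e_2,\dots,e_2$ is a false local minimum on $\mathrm{Chol}_{n,d}$ of*
$$F(Y)=\tfrac12\sum_{i<j}(C_{ij}-Y_iY_j^T)^2.$$

*Proof:* We have $2F(Y^*)=\frac1{16}$. For $Y$ near $Y^*$, write $Y_2=(\cos\alpha,\sin\alpha,0,\dots,0)$, $u=1-\cos\alpha$ and $X=YY^T$. Then $X_{23}-X_{13}=Y_{32}\sin\alpha-Y_{31}u$, whose square is $(2+o(1))u$ as $Y\to Y^*$. Hence
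$$
2F(Y)\ge(\tfrac14-u)^2+\tfrac12(X_{23}-X_{13})^2\ge\tfrac1{16}+(\tfrac12+o(1))u,
$$
so $Y^*$ is a local minimum. However, the segment from $Y^*Y^{*T}$ to $C$ lies in $C_{n,3}$, and the objective decreases strictly along it. $\square$

The gap in the argument of Grubišić and Pietersz is in their Appendix E: an orbit with one representative outside an open set may have another representative inside it. Their conclusion is correct wherever the leading $(d-1)\times(d-1)$ block of $YY^T$ is invertible. There the first $d-1$ columns of $Y$ depend continuously on $YY^T$, and so does the last column up to sign.

### 3.3. Reduction to the cone

The unit diagonal can be imposed at the very end.

**Lemma 3.2.** *If a manifold $N$ admits a smooth, proper, open surjection $G:N\to P_{n,d}$, then $C_{n,d}$ has an open lift of dimension $\dim N-n$.*

*Proof:* By Sard's theorem, the map $y\mapsto(G(y)_{11},\dots,G(y)_{nn})$ has a regular value $a$ with positive entries. Its preimage $M$ is a manifold of dimension $\dim N-n$, and is compact because $G$ is proper. With $\Delta=\operatorname{diag}(a)^{-1/2}$, the map $y\mapsto\Delta G(y)\Delta$ sends $M$ openly onto $C_{n,d}$. $\square$

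## 4. Lifts of dimension $D$

### 4.1. The case of $d=2$

For any $d$, the matrices $Y\in\mathbb R^{n\times d}$ with unit rows and $Y_1=e_1$ form the manifold $(S^{d-1})^{n-1}$. The map $Y\mapsto YY^T$ is open on it. Indeed, if $X_i\to YY^T$, choose factors $Y^{(i)}$ of $X_i$ in this manifold and pass to a subsequence converging to some $Y'$. Then $Y'Q=Y$ for an orthogonal $Q$ fixing $e_1$, and $Y^{(i)}Q\to Y$.

This lift has dimension $D+(d-1)(d-2)/2$, which equals $D$ when $d=2$.

### 4.2. The case of $d=n-1$

The set $P_{n,n-1}$ is the boundary of a convex cone. The next lemma, proved in Appendix A, parametrizes it smoothly in spite of its corners.

**Lemma 4.1.** *For $k\ge2$ there is a smooth homeomorphism $\Theta$ from the traceless matrices in $\mathbb S_k$ onto $P_{k,k-1}$ that commutes with orthogonal conjugation.*

Taking $k=n$ and applying Lemma 3.2 gives an open lift of $C_{n,n-1}$ of dimension $D$.

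### 4.3. The case of $d=n$

For any $d$, let $\mathcal B$ be the vector bundle of pairs $(W,S)$, where $W\subset\mathbb R^n$ is a $d$-dimensional subspace and $S$ is a symmetric operator on $W$. Its dimension is $d(n-d)+d(d+1)/2=m$. Define
$$
\rho(W,S)=\Theta\Big(S-\frac{\operatorname{tr}S}{d}I_W\Big)+(\operatorname{tr}S)^2I_W,
$$
extended by zero on $W^\perp$. The equivariance of $\Theta$ makes this independent of a choice of orthonormal basis of $W$.

**Lemma 4.2.** *The map $\rho:\mathcal B\to P_{n,d}$ is smooth, proper and surjective. Suppose that $X_i\to\rho(W,S)$ in $P_{n,d}$ and that $\operatorname{range}X_i\subset W_i$, where $W_i\to W$. Then, along a subsequence, $X_i=\rho(W_i,S_i)$ with $(W_i,S_i)\to(W,S)$.*

*Proof:* The map $(X,c)\mapsto X+cI$ is a homeomorphism from $P_{d,d-1}\times[0,\infty)$ onto $P_{d,d}$. Squaring is a proper open map from $\mathbb R$ onto $[0,\infty)$. So, for fixed $W$, the map $\rho$ is a proper open surjection onto the positive semidefinite operators on $W$. The Grassmannian is compact, which gives the first claim. For the second, move $W_i$ to $W$ by rotations tending to the identity. $\square$

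If $d=n$, there is only one subspace $W$, so $\rho$ is open. Lemma 3.2 again gives an open lift of dimension $D$.

### 4.4. The case of $3\le d\le n-2$

In the remaining range, every lift of dimension $D$ fails, and we can say where. The proof is given in Appendix B.

**Theorem 4.3.** *Let $3\le d\le n-2$. Let $M$ be a compact $D$-manifold without boundary, and let $\varphi:M\to C_{n,d}$ be a surjection of class $C^2$. Then every neighbourhood of every correlation matrix of rank $d-2$ contains a point $\varphi(y)$ such that $\varphi$ is not open at $y$.*

The reason is as follows. Transversally to the matrices of rank $d-2$, the constraint set is a cone over $\mathbb{CP}^{k-1}$ modulo complex conjugation, where $k=n-d+2$. For $k\ge4$, an open lift of dimension $D$ would factor locally through the cone over $\mathbb{CP}^{k-1}$ with non-zero degree. The second cohomology of $\mathbb{CP}^{k-1}$ forbids this. For $k=3$ the quotient is a sphere (Kuiper 1974), in agreement with Section 4.2.

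## 5. A lift of dimension $D+1$

### 5.1. Basic idea

The map $\rho$ fails to be open because a small perturbation of a rank-deficient matrix can acquire new eigenvectors far from $W$. We add one angle $t$ and let it rotate the eigenvectors that belong to small eigenvalues. The smaller the eigenvalues, the faster the rotation, so a tiny change of $t$ brings the new eigenvectors close to $W$. Rotations at different eigenvalue scales run at widely different speeds, which allows a single angle to control all of them.

### 5.2. The construction

For $X\in P_{n,d}$, let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues and let $\sigma_j$ be their $j$th elementary symmetric function, with $\sigma_0=1$ and $\sigma_{-1}=0$. Each $\sigma_j$ is a polynomial in $X$, and
$$
\lambda_1\cdots\lambda_j\le\sigma_j\le2^n\lambda_1\cdots\lambda_j.\tag{5.1}
$$
If $\lambda_j>\lambda_{j+1}$, let $K_j$ be the orthogonal projector onto the span of the eigenvectors of $\lambda_{j+1},\dots,\lambda_n$. Put $K_0=I$.

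We fix three functions.

- $\theta(x)=xe^{-1/x}$ for $x>0$, and $\theta(x)=0$ otherwise. Applied to eigenvalues, $\theta$ defines a homeomorphism of $P_{n,d}$.
- $\chi:\mathbb R\to[0,1]$ is smooth, with $\chi(0)=1$ and $\chi=0$ on $[4^{-n-1},\infty)$.
- $A(s)$ is the skew-symmetric matrix with entries $\pi\sin(\alpha_{ab}s)$ for $a<b$, where the numbers $\alpha_{ab}$ are linearly independent over $\mathbb Q$.

For $0\le j<d$, $t\in S^1$ and $\operatorname{rank}X>j$, define
$$
\chi_j=\chi\Big(\frac{\sigma_{j-1}\sigma_{j+1}}{\sigma_j^2}\Big),\qquad
A_j=A\Big(\frac{\sin t}{\sigma_{j+1}}\Big),\qquad
R_j(X,t)=\exp(\chi_jK_jA_jK_j).
$$
For $j\ge1$, (5.1) gives $\lambda_{j+1}\le\lambda_j/4$ on the support of $\chi_j$, so $K_j$ is defined there. We set $R_j=I$ if $\chi_j=0$ or if $\operatorname{rank}X\le j$. Finally, put
$$
H_j^t(X)=R_jXR_j^T,\qquad h_t=H_0^t\circ\dots\circ H_{d-1}^t,\qquad G(b,t)=\theta\big(h_t(\rho(b))\big).
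$$

**Theorem 5.1.** *The map $G:\mathcal B\times S^1\to P_{n,d}$ is a smooth, proper, open surjection.*

The proof is given in Appendix C. Since $\dim(\mathcal B\times S^1)=m+1$, Lemma 3.2 yields an open lift of dimension $D+1$. Together with Section 4, this proves Theorem 1.1.

The upper bound is not special to the unit diagonal.

**Corollary 5.2.** *Let $\mathcal A:\mathbb S_n\to\mathbb R^c$ be linear. For almost every $a\in\mathbb R^c$, the set $\{X\in P_{n,d}:\mathcal A(X)=a\}$ is either empty or the image of a manifold of dimension $m+1-c$ under a smooth, proper, open map.*

*Proof:* Restrict $G$ to the preimage of a regular value of $\mathcal A\circ G$. $\square$

For comparison, the Burer–Monteiro factorization of such a set has dimension $nd-c$, which is larger by $d(d-1)/2-1$.

## 6. Conclusions

For $3\le d\le n-2$, no lift of $C_{n,d}$ combines minimal dimension with the absence of false local minima, and the price of their absence is exactly one dimension. For three-factor models with $n\ge5$ the result has a simple form: the product of spheres $(S^2)^{n-1}$ is optimal. It is obtained from the Cholesky manifold by freeing the second row.

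For $d\ge4$, our optimal lift is smooth but infinitely flat in places, and we make no claim about its numerical efficiency or its stationary points. We have not determined whether dimension $D+1$ can also be reached by a real analytic map.

## Appendix A. Proof of Lemma 4.1

*Definition of $\Theta$.* Let $S\in\mathbb S_k$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_k$ and gaps $g_j=\lambda_j-\lambda_{j+1}$. If $g_j>0$, let $E_j$ be the spectral projector for the $j$ largest eigenvalues, and put
$$
\nu_j=\sum_{a\le j<b}\frac1{\lambda_a-\lambda_b},\qquad\gamma_j=\frac1{\nu_j}.
$$
If $g_j=0$, put $\gamma_j=0$. With $\theta$ as in Section 5.2, define
$$
\Theta(S)=\sum_{j:\,g_j>0}\theta(\gamma_j)E_j.
$$
This map commutes with orthogonal conjugation.

*$\Theta$ is a homeomorphism.* We have $g_j/k^2\le\gamma_j\le g_j$. So $g\mapsto\gamma$ is a continuous proper map of $[0,\infty)^{k-1}$ into itself that preserves supports.

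On the open face with support $J$, the vector $(\nu_j)_{j\in J}$ is the gradient of
$$
\Lambda(g)=\sum\log(g_a+\dots+g_{b-1}),
$$
where the sum runs over the pairs $a<b$ for which $\{a,\dots,b-1\}$ meets $J$. This function is strictly concave, because it contains $\log g_j$ for each $j\in J$. For any $v\in(0,\infty)^J$, the function $\Lambda(g)-v\cdot g$ tends to $-\infty$ at the boundary of the face and at infinity. It therefore has exactly one critical point. Hence $g\mapsto\gamma$ is bijective.

A traceless matrix is freely and uniquely specified by its gaps and its projectors at the positive gaps. The same holds for a matrix in $P_{k,k-1}$. The matrix $\Theta(S)$ has smallest eigenvalue $0$, gaps $\theta(\gamma_j)$, and the same projectors as $S$. Thus $\Theta$ is a continuous proper bijection, and so a homeomorphism.

*$\Theta$ is smooth.* Let $w\ge0$ be a locally Lipschitz function on a manifold. Call a smooth function on $\{w>0\}$ *tempered* if, on compact subsets of the manifold, it and each of its derivatives is $O(w^{-p})$ for some $p$. Call it *flat* if these bounds are $O(w^p)$ for every $p$.

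The product of a tempered and a flat function is flat. A flat function extends smoothly by zero: it and all its derivatives are $O(\operatorname{dist}(\cdot,\{w=0\})^2)$, so each of them is differentiable on $\{w=0\}$ with derivative zero.

Take $w=g_j$. Choose a contour of bounded length that encloses $\lambda_1,\dots,\lambda_j$ only, and stays at distance at least $g_j/2$ from the spectrum. By residues,
$$
E_j=\frac1{2\pi i}\oint(z-S)^{-1}dz,\qquad
\nu_j=\frac1{4\pi i}\oint\big(\operatorname{tr}(z-S)^{-1}\big)^2dz.\tag{A.1}
$$
Differentiation with the contour held fixed shows that $E_j$ and $\nu_j$ are tempered. Since $\nu_j\ge1/g_j$, the function $\theta(\gamma_j)=e^{-\nu_j}/\nu_j$ is flat. Each term of $\Theta$ is therefore smooth. $\square$

## Appendix B. Proof of Theorem 4.3

Suppose that $\varphi$ is open at every point above some neighbourhood of a matrix $X_0$ of rank $r=d-2\ge1$. Define
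$$
\Phi:M\times(0,\infty)^n\to P_{n,d},\qquad\Phi(y,a)=\operatorname{diag}(a)\,\varphi(y)\operatorname{diag}(a).
$$
Diagonal scaling identifies $C_{n,d}\times(0,\infty)^n$ with an open subset of $P_{n,d}$. Over a neighbourhood of $X_0$, therefore, $\Phi$ is a proper open $C^2$ surjection from an $m$-manifold.

*The local model.* Put $k=n-r\ge4$. After a permutation, the leading $r\times r$ block of $X_0$ is invertible. Near $X_0$, a matrix of $P_{n,d}$ is described by its first $r$ rows and by the Schur complement $S\in P_{k,2}$ of that block. So we may take the neighbourhood to be
$$
O=\Omega\times\{S\in P_{k,2}:\operatorname{tr}S<\varepsilon\},
$$
where $\Omega$ is an open ball of dimension $m-2k+1$, and $S=0$ at $X_0$. Let $O_j$ be the subset where $\operatorname{rank}S\le j$. Then
$$
\dim O_0=m-2k+1\le m-7,\qquad\dim O_1=m-k+1\le m-3.
$$
Define
$$
\hat O=\Omega\times\{zz^*:z\in\mathbb C^k,\ |z|^2<\varepsilon\},\qquad\kappa(x,zz^*)=(x,\operatorname{Re}zz^*).
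$$
For $z=u+iv$ we have $\operatorname{Re}zz^*=uu^T+vv^T$. This determines the pair $(u,v)$ up to $O(2)$, and hence determines $zz^*$ up to complex conjugation. Moreover, $zz^*$ is real exactly when $u$ and $v$ are dependent.

Thus $\kappa:\hat O\to O$ is a proper surjection. It is one-to-one over $O_1$, and a smooth double covering over $O^*=O\setminus O_1$. The set $O^*$ is a dense $m$-manifold in $O$. It is connected, since the dependent pairs $(u,v)$ have codimension $k-1\ge3$. Finally,
$$
\hat O\setminus\kappa^{-1}(O_0)\cong\Omega\times(0,\varepsilon)\times\mathbb{CP}^{k-1}\tag{B.1}
$$
is an orientable $m$-manifold.

*Step 1: The fibres of $\Phi$ over $O$ are finite.* By Sard's theorem and properness, the regular values of $\Phi$ form a dense open subset of $O^*$. On this subset the number of preimages is finite and locally constant.

Let $x\ne x'$ be regular values in one coordinate ball of $O^*$, and let $p$ be a linear projection onto $\mathbb R^{m-1}$ along $x'-x$. Sard's theorem applies to the $C^2$ map $p\circ\Phi$. After a small common translation of $x$ and $x'$, which changes neither count, we may thus assume that $p(x)$ is a regular value of $p\circ\Phi$.

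Let $\ell$ be the open chord of the ball through $x$ and $x'$. Then $\Phi^{-1}(\ell)$ is a $1$-manifold that maps properly and openly to $\ell$. On each component the map has no local extremum. So the component is an interval, and it is mapped strictly monotonically onto $\ell$. Hence $x$ and $x'$ have equally many preimages.

As $O^*$ is connected, all regular values have the same number $q$ of preimages. If a point of $O$ had $q+1$ preimages, the images of disjoint neighbourhoods of these would intersect in a non-empty open set. That set would contain a regular value, which is impossible.

*Step 2: $\Phi$ factors locally through $\hat O$.* Choose an open coordinate ball $U$ around a point of $\Phi^{-1}(X_0)$, with compact closure in $\Phi^{-1}(O)$ and with $X_0\notin\Phi(\partial U)$. Put $Z_j=U\cap\Phi^{-1}(O_j)$.

A closed map between separable metric spaces with finite fibres does not lower dimension (Hurewicz and Wallman 1941, Theorem VI.7). So $\dim Z_1\le m-3$ and $\dim Z_0\le m-7$. By Alexander duality,
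$$
H_i(U,U\setminus Z_j)\cong\check H_c^{m-i}(Z_j),
$$
and the right-hand side vanishes when $m-i>\dim Z_j$. Since $U$ is a ball, it follows that $U\setminus Z_1$ is connected and that
$$
H^1(U\setminus Z_1;\mathbb Z/2)=0,\qquad H^2(U\setminus Z_0;\mathbb Q)=0.\tag{B.2}
$$
Every double covering of $U\setminus Z_1$ is therefore trivial. So $\Phi=\kappa\circ f$ on $U\setminus Z_1$ for a $C^2$ map $f$. On $Z_1$, define $f=\kappa^{-1}\circ\Phi$. The resulting map $f:U\to\hat O$ is continuous, because $\kappa$ is proper and one-to-one over $O_1$.

*Step 3: $f$ has non-zero degree.* On the connected manifold $U\setminus Z_1$, the map $f$ is open and has finite fibres. By the Chernavskii–Väisälä theorem, it is a local homeomorphism outside a closed set of dimension at most $m-2$. Such a set does not separate. Once $U$ and (B.1) are oriented, the Jacobian of $f$ thus has the same sign at all regular points of $U\setminus Z_1$.

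Choose a smaller neighbourhood $O'\subset O$ of $X_0$, of the same product form and disjoint from $\Phi(\partial U)$. Put
$$V=\kappa^{-1}(O'\setminus O_0),\qquad U'=f^{-1}(V).$$
Then $f:U'\to V$ is a proper map of oriented $m$-manifolds, and $V$ is connected. The non-empty open set $f(U'\setminus Z_1)$ contains a regular value. All its preimages lie outside $Z_1$, so they have the same sign. Hence $\deg f\ne0$.

*Step 4: The contradiction.* Let $\xi$ be the rational cohomology class on (B.1) given by a generator of $H^2(\mathbb{CP}^{k-1})$. Its restriction to $V$ is non-zero. By Poincaré duality there is $\eta\in H_c^{m-2}(V;\mathbb Q)$ with $\langle\xi\smile\eta,[V]\rangle=1$. Then
$$
\langle f^*\xi\smile f^*\eta,[U']\rangle=\deg f\ne0.
$$
But $f^*\xi$ is defined on all of $U\setminus Z_0\supset U'$, and it vanishes there by (B.2). $\square$

## Appendix C. Proof of Theorem 5.1

Throughout, $\|\cdot\|$ denotes the spectral norm.

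*(i) $G$ is proper and surjective.* Whenever $\chi_j\ne0$, the rotation $R_j$ is the identity on the span of the first $j$ eigenvectors. Conjugation by $R_j$ or $R_j^T$ therefore preserves the spectrum and every $K_l$ with $l\le j$. Hence it preserves $R_l$ for $l\le j$. Consequently $H_j^t$ is a bijection with inverse $X\mapsto R_j^TXR_j$, and
$$
h_t(X)=(R_0\cdots R_{d-1})\,X\,(R_0\cdots R_{d-1})^T,\tag{C.1}
$$
with every $R_j$ evaluated at $(X,t)$.

The rotation $R_j$ is continuous on the open set where $\operatorname{rank}X>j$. Moreover, $H_j^t$ and its inverse move $X$ by at most $2\lambda_{j+1}$. So both are jointly continuous in $(X,t)$, and the same holds for $h_t$ and $h_t^{-1}$. Since $h_t$ is a bijection that preserves the spectrum, Lemma 4.2 shows that $G$ is proper and surjective.

*(ii) $G$ is smooth.* The matrix function $X\mapsto\theta(X)$ is smooth on $\mathbb S_n$. To see this on a bounded set, cut off $\theta$ and differentiate the Fourier representation $\int\hat\theta(s)e^{isX}ds$. All its derivatives vanish at $X=0$, because $\|\theta(X)\|=O(\|X\|^p)$ for every $p$.

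Put $X=\rho(b)$ and $U_j=R_0\cdots R_{j-1}$, with $U_0=I$. By (C.1),
$$
G(b,t)=\theta(X)+\sum_{j=0}^{d-1}U_j\big(R_j\theta(X)R_j^T-\theta(X)\big)U_j^T.\tag{C.2}
$$
Fix $j$ and let $w=\sigma_{j+1}(\rho(b))$. The $j$th summand is zero where $w=0$. It suffices to show that it is flat with respect to $w$, in the sense of Appendix A.

On a compact set, (5.1) gives a constant $c$ with
$$
\lambda_{j+1}^{\,j+1}\le w\le c\lambda_{j+1},\qquad w\le c\,\sigma_l\quad(0\le l\le j+1).
$$
So $\chi_l$ and $A_l$ are tempered for $l\le j$. For $1\le l\le j$, on the support of $\chi_l$ we have
$$\lambda_l-\lambda_{l+1}\ge\tfrac34\lambda_l\ge\frac{3w}{4c}.$$
By (A.1), $K_l$ satisfies tempered bounds there. The exponents $\chi_lK_lA_lK_l$ are thus tempered. They are also bounded, so $R_0,\dots,R_j$ are tempered.

Outside the support of $\chi_j$, the summand vanishes. Near that support, we may replace $\theta(X)$ in the summand by $\theta(XK_j)$, since $R_j$ fixes the first $j$ eigenvectors. The matrix $XK_j$ satisfies tempered bounds on the support, and its norm is $\lambda_{j+1}\le w^{1/(j+1)}$. As $\theta$ vanishes to infinite order at $0$, the chain rule shows that every derivative of $\theta(XK_j)$ is $O(w^p)$ for all $p$. The summand is therefore flat.

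*(iii) One angle controls several frequencies.* Let $\mathcal K$ be the set of skew-symmetric matrices with entries in $[-\pi,\pi]$. We claim the following. Let $t\in S^1$ and $B_r,\dots,B_{q-1}\in\mathcal K$. Suppose that, as $i\to\infty$, positive numbers $\omega_{i,j}$ satisfy
$$
\omega_{i,r}\to\infty,\qquad\omega_{i,j+1}/\omega_{i,j}\to\infty\quad(r\le j\le q-2).
$$
Then there are $t_i\to t$ such that $A(\omega_{i,j}\sin t_i)\to B_j$ for every $j$.

Fix $\varepsilon>0$. By Kronecker's theorem, every orbit of the linear flow with frequencies $\alpha_{ab}$ is dense in the torus. By compactness of the torus and the Lipschitz continuity of $A$, there are $T,\delta>0$ with this property: for each $B\in\mathcal K$, every interval of length $T$ contains an interval of length $\delta$ on which $\|A-B\|<\varepsilon$.

The sine maps the $\varepsilon$-neighbourhood of $t$ onto an interval of positive length. For large $i$, this length exceeds $T/\omega_{i,r}$. So there is a subinterval of length $\delta/\omega_{i,r}$ on which $\|A(\omega_{i,r}s)-B_r\|<\varepsilon$. For large $i$, that subinterval is longer than $T/\omega_{i,r+1}$, and we can continue with the next frequency. The last of these nested intervals satisfies all the inequalities at once. Letting $\varepsilon\to0$ slowly with $i$ proves the claim.

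*(iv) $G$ is open.* Since $\theta$ is a homeomorphism of $P_{n,d}$, it is enough to show that $(b,t)\mapsto h_t(\rho(b))$ is open.

Fix $t$ and $b=(W,S)$. Let $X=\rho(b)$ have rank $r$ and range $L\subset W$. Put $Z=h_t(X)$, and let $Z_i\to Z$ in $P_{n,d}$. Passing to a subsequence, we may assume that all $Z_i$ have the same rank $q\ge r$, and that their ranges converge to a subspace $V\supset\operatorname{range}Z$.

For any sequence $t_i\to t$, part (i) gives
$$X_i:=h_{t_i}^{-1}(Z_i)\to X.$$
We will choose $t_i$ so that the ranges of the $X_i$ converge to a subspace of $W$.

The matrix $X_i$ is obtained from $Z_i$ by undoing $H_0^{t_i},H_1^{t_i},\dots,H_{d-1}^{t_i}$, in this order. For $j<r$, the rotation $R_j$ is continuous at matrices of rank $r$. So the steps $j<r$ together conjugate $Z_i$ by rotations that converge to a rotation $Q$, which does not depend on the choice of $t_i$. The steps $j\ge r$ fix matrices of rank $r$. Hence $QZQ^T=X$ and $QV\supset L$.

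If $q=r$, take $t_i=t$. The remaining steps are trivial, and the ranges of the $X_i$ converge to $V':=L$.

If $q>r$, choose a $q$-dimensional subspace $V'$ with $L\subset V'\subset W$. There is a rotation that fixes $L$ pointwise and takes $QV$ to $V'$. Write it as $\exp(-B)$, where $B$ is skew-symmetric, $BL=0$ and $\|B\|\le\pi$. Then $B\in\mathcal K$.

For $r\le j<q$, put $\omega_{i,j}=1/\sigma_{j+1}(Z_i)$. We have $\omega_{i,r}\to\infty$. By (5.1),
$$
\frac{\omega_{i,j+1}}{\omega_{i,j}}\ge\frac{2^{-n}}{\lambda_{j+2}(Z_i)}\to\infty\qquad(r\le j\le q-2).
$$
By (iii), we can choose $t_i\to t$ such that $A_r\to B$ and $A_j\to0$ for $r<j<q$. These quantities depend only on $t_i$ and on the spectrum of $Z_i$, which no step changes. The remaining steps then behave as follows.

- In step $r$, we have $\chi_r\to1$, and $K_r$ tends to the projector onto $L^\perp$. The rotation applied therefore tends to $\exp(-B)$.
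- In the steps $r<j<q$, the rotations tend to $I$.
- The steps $j\ge q$ are trivial.

So the ranges of the $X_i$ converge to $\exp(-B)QV=V'$.

In both cases, for large $i$ the subspaces
$$W_i=\operatorname{range}X_i+(W\cap V'^{\perp})$$
have dimension $d$, and they converge to $W$. By Lemma 4.2, along a subsequence $X_i=\rho(b_i)$ with $b_i\to b$. Then $Z_i=h_{t_i}(\rho(b_i))$ and $(b_i,t_i)\to(b,t)$, which proves openness. $\square$
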